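# INTRINSIC PRIORS FROM SEQUENTIAL TRAINING SAMPLES: PROPRIETY AND INVARIANCE UNDER CENSORING

Claude

*Autonomous unpublished manuscript*

Sequential minimal training samples were introduced by Berger and Pericchi so that intrinsic Bayes factors could be used with censored data. They proved that the resulting intrinsic prior is proper when sampling terminates under both models. They also found that censoring leaves this prior unchanged for exponential lifetimes, though not in general.

We show that termination under the null model alone is necessary and sufficient for propriety, and we determine when the prior is unchanged. If a proper posterior requires a fixed number of failures and hazard ratios have limits at the origin, then the intrinsic priors are free of the censoring distribution if and only if the hazards are proportional. In that case a finite-sample error bound holds for arbitrary unknown censoring times. For families such as the Weibull and lognormal, no stopping rule gives invariance.

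*AMS subject classifications.* Primary 62F03, 62F15; secondary 62N03, 62E10.

*Key words and phrases.* Intrinsic Bayes factors, intrinsic priors, training samples, censored data, proportional hazards.

**1. Introduction.** The intrinsic Bayes factor (IBF) of Berger and Pericchi (1996) spends a small part of the data on making an improper prior proper. It is usually judged through its *intrinsic prior*, the prior whose Bayes factor it imitates in large samples. With censored data, the smallest proper training samples contain only failures, and the intrinsic prior can then have infinite mass. Berger and Pericchi (2004), hereafter BP, repaired this with the *sequential minimal training sample* (SMTS), in which observations are drawn at random until the posterior is proper. Their Lemma 1 gives a sufficient condition for the intrinsic prior to have mass one.

That lemma does not say which proper prior is obtained, and the prior may depend on a censoring mechanism that is unknown. For exponential lifetimes censored at a fixed time, BP found exactly the prior of the uncensored problem. They raised the question of whether this is general and reported that it fails for the Laplace location model. For unknown censoring mechanisms they regarded the intrinsic prior as undefined, and suggested the uncensored prior as an approximation.

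The main purpose of this paper is to determine when that suggestion is exact. Section 2 replaces the condition of BP by a necessary and sufficient one. Section 3 states the main result, Theorem 2, which characterizes invariance under censoring by proportional hazards. It also shows that such models need no censoring distribution at all. Necessity, the difficult direction, is proved in Section 4 and the Appendix.

Among later work on censored data, the closest is that of Cabras, Castellanos and Perra (2014, 2015), who studied IBFs in survival regression and proposed training samples based on the Kaplan–Meier estimator. Castellanos, García-Donato and Cabras (2021) showed that priors borrowed from uncensored problems can behave poorly, and constructed generalized $g$-priors that account for censoring. Betancourt, Clare and Pericchi (2026) bound IBFs by optimizing over training samples. Factorization of the hazard has also been characterized through Fisher information [Hofmann, Balakrishnan and Ahmadi (2005); see also Efron and Johnstone (1990)]. We know of no earlier characterization of the models whose intrinsic priors are invariant.

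1.1. *Notation.* Let $X_1,X_2,\ldots$ be i.i.d. with jointly measurable density $f(x|\theta)$, and consider
$$M_0:\theta=\theta_0\quad\text{versus}\quad M_1:\theta\in\Theta.$$
The noninformative prior is a nonzero $\sigma$-finite measure $\pi$ on $\Theta$. For a finite sample $\mathbf x$, write
$$m(\mathbf x)=\int f(\mathbf x|\theta)\,\pi(d\theta),\qquad B_{01}^{\rm N}(\mathbf x)=\frac{f(\mathbf x|\theta_0)}{m(\mathbf x)}.$$
The SMTS is $\mathbf X^*=(X_1,\ldots,X_N)$, where $N=\inf\{n\ge1:m(X_1,\ldots,X_n)<\infty\}$. Put $W=B_{01}^{\rm N}(\mathbf X^*)$ if $N<\infty$ and $m(\mathbf X^*)>0$, and $W=0$ otherwise. Samples that are impossible under $M_0$ are thus retained, and contribute zero.

For data of size $n$, let $U_n$ be the average of $W1\{N\le n\}$ over the $n!$ orderings. The arithmetic IBF of $M_1$ to $M_0$ is $U_n/B_{01}^{\rm N}(X_1,\ldots,X_n)$.

1.2. *Intrinsic priors and the condition of BP.* The intrinsic prior is
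$$\pi^{\rm I}(d\theta|\theta_0)=E_\theta[W]\,\pi(d\theta).\tag{1}$$
Tonelli's theorem, applied on each event $\{N=n\}$, gives the expected posterior form [cf. Pérez and Berger (2002)]
$$\pi^{\rm I}(A|\theta_0)=E_{\theta_0}[\pi(A|\mathbf X^*);\,N<\infty,\ m(\mathbf X^*)>0].\tag{2}$$

Assumption 0 of BP requires the space of proper training samples to have probability one at every parameter value of both models. Under it, (1) agrees with their definition, and their Lemma 1 states that $\pi^{\rm I}(\Theta|\theta_0)=1$.

**2. Propriety without Assumption 0.** For sequential samples, the part of Assumption 0 that concerns $M_1$ can be dropped, and probability one can be weakened to positive probability. Write $p_l(\theta)=P_\theta(m(X_1,\ldots,X_l)<\infty)$.

THEOREM 1. *Suppose that $m(X_1,\ldots,X_n)>0$ almost surely under $M_0$, for each $n$.*

(i) *If $p_l(\theta)=0$ for all $l$, then $P_\theta(N<\infty)=0$. Otherwise $P_\theta(N<\infty)=1$, and $P_\theta(N>jl)\le(1-p_l(\theta))^j$ for all $j,l$.*

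(ii) *The intrinsic prior has mass one if and only if $p_l(\theta_0)>0$ for some $l$. Otherwise it has mass zero.*

(iii) *Under every $\theta$, $U_n\to E_\theta[W]$ almost surely.*

PROOF. The first claim in (i) is immediate. The integral of $m(\mathbf x,\mathbf y)$ over $\mathbf y$ is $m(\mathbf x)$, so finiteness of $m$ is almost surely preserved when observations are added. Since $m$ is symmetric, $N>jl$ almost surely forces each of $j$ disjoint blocks of length $l$ to have infinite marginal. This proves (i). By (2), the total mass is $P_{\theta_0}(N<\infty)$, which proves (ii).

For (iii) we adapt the reverse martingale argument for $U$-statistics [Berk (1966)]. Let $\mathcal S_n$ consist of the events invariant under permutations of the first $n$ observations. Then $U_n=E_\theta[W1\{N\le n\}|\mathcal S_n]$, so for $n\ge l$,
$$E_\theta[\min(W,l)1\{N\le l\}|\mathcal S_n]\le U_n\le E_\theta[W|\mathcal S_n].$$
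By reverse martingale convergence and the Hewitt–Savage law, each bound converges to its expectation when that is finite. Now let $l\to\infty$. If $E_\theta[W]=\infty$, the lower bound suffices. □

EXAMPLE 1 (Unknown threshold). Let observations with density $e^{-(t-\theta)}$, $t>\theta$, be censored at $r$, and let $\pi$ be Lebesgue measure on the line. A sample is proper only if it contains a failure, so Assumption 0 fails for every $\theta\ge r$. Nevertheless, Theorem 1 shows that the intrinsic prior is proper whenever $\theta_0<r$.

**3. Censoring.** From now on, lifetimes $T$ have a jointly measurable hazard $h_t(\theta)\in(0,\infty)$, right-continuous in $t>0$. The cumulative hazard $H_t=\int_0^th_v\,dv$ is finite and tends to infinity. Put $S_t=e^{-H_t}$ and $f_t=h_tS_t$, regarded as functions of $\theta$.

A censoring time $C$, independent of $T$, has a distribution $G$ on $(0,\infty]$ that is free of $\theta$. We observe $Y=\min(T,C)$ and whether the observation is a *failure*, $T\le C$. A failure at $t$ contributes $f_t$ to the likelihood, and an observation censored at $c$ contributes $S_c$. The posterior therefore does not involve $G$. The expectation in (2) does, and we write $\pi^{\rm I}_G$. The point mass $G=\delta_\infty$ gives the uncensored problem.

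3.1. *The characterization.* We use two conditions.

ASSUMPTION 1. There is a $k\ge1$ such that $m(\mathbf x)=\infty$ whenever $\mathbf x$ has fewer than $k$ failures, while $\int f_{t_1}\cdots f_{t_k}\,d\pi<\infty$ for almost all $(t_1,\ldots,t_k)$.

ASSUMPTION 2. For all $\theta,\theta'$, the ratio $h_t(\theta)/h_t(\theta')$ has a limit in $[0,\infty]$ as $t\downarrow0$.

Under Assumption 1 the SMTS stops at the $k$th failure, and every $\pi_G^{\rm I}$ is proper. Both conditions hold with $k=1$ for the exponential model with prior $d\theta/\theta$. They hold with $k=2$ for the Weibull and lognormal models, with the usual prior $d\mu\,d\sigma/\sigma$ for the location and scale of $\log T$.

THEOREM 2. *Under Assumptions 1 and 2, the following are equivalent. In each statement, one $\pi$-null set of parameter values may be excluded.*

(a) *For every $\theta_0$ and every $G$, $\pi_G^{\rm I}(\cdot|\theta_0)$ is the intrinsic prior of the uncensored problem.*

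(b) *For every $\theta_0$, $\pi_G^{\rm I}(\cdot|\theta_0)$ is the same for all $G$ supported on at most two finite points.*

(c) *There is a total variation neighborhood of some $G_0$ on which $G\mapsto\pi_G^{\rm I}(\cdot|\theta_0)$ is constant for every $\theta_0$.*

(d) *There are positive functions $u$ and $b$ such that*
$$h_t(\theta)=u(\theta)b(t)\quad\text{for all }t,\theta.\tag{3}$$

*In this case, writing $u=u(\theta)$, $u_0=u(\theta_0)$ and $V_0(s)=\int u^ke^{-su}\,d\pi$,*
$$\frac{d\pi_G^{\rm I}(\cdot|\theta_0)}{d\pi}(\theta)=\frac{(u_0u)^k}{(k-1)!}\int_0^\infty\frac{s^{k-1}e^{-s(u_0+u)}}{V_0(s)}\,ds.\tag{4}$$

For the exponential model, (4) gives the prior $\theta_0/(\theta_0+\theta)^2$ of BP, now for every $G$. Their Laplace model, viewed as a model for $\log T$ with a constant prior, satisfies both assumptions and violates (3). Statement (c) shows that, in any such model, the priors change under arbitrarily small perturbations of every censoring distribution.

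When the uncensored minimal training sample is a single observation, Assumption 1 is itself a consequence of invariance. The following is proved in the Appendix.

COROLLARY 1. *Suppose that Assumption 2 holds, $\pi$ is improper and $\int f_t\,d\pi<\infty$ for almost all $t$. Then* (a) *holds if and only if* (d) *holds and no wholly censored sample is proper.*

3.2. *Sufficiency.* Put $\Lambda(t)=\int_0^tb(v)\,dv$. We need a classical property of the total time on test [cf. Barlow and Proschan (1969)].

LEMMA 1. *Let independent lifetimes with hazard $ub(t)$ be censored at fixed times $c_1,c_2,\ldots$, and suppose that at least $k$ failures occur almost surely. Let $Z$ be the sum of the $\Lambda(Y_i)$, in the order of the indices, up to and including the $k$th failure. Then $Z$ has the gamma distribution with shape $k$ and rate $u$.*

PROOF. Take a Poisson process of rate $u$ and assign consecutive intervals to the individuals. The $i$th interval ends at the next point of the process or after length $\Lambda(c_i)$, whichever comes first. By the strong Markov property, the lengths and the types of ending have the joint law of the $\Lambda(Y_i)$ and the failure indicators. Thus $Z$ is distributed as the $k$th point. □

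PROOF OF THEOREM 2, EXCEPT (b) ⇒ (d). Under (3), the likelihood of the SMTS is proportional to $u^ke^{-uZ}$. Conditioning on the censoring times and using Lemma 1 in (2) gives (4), and hence (a). Clearly (a) implies (b) and (c).

Assume (c), fix $G$, $\theta_0$ and $A$, and put $G_\varepsilon=(1-\varepsilon)G_0+\varepsilon G$. Let $q\in(0,1)$ bound the censoring probability at $\theta_0$ under both $G_0$ and $G$. The contribution of $\{N=n\}$ to $\pi^{\rm I}_{G_\varepsilon}(A|\theta_0)$ is a polynomial in $\varepsilon$. For complex $\varepsilon$, its modulus is at most
$$\binom{n-1}{k-1}(|1-\varepsilon|+|\varepsilon|)^nq^{n-k}.$$
The sum is therefore analytic on the ellipse $|1-\varepsilon|+|\varepsilon|<1/q$, which contains $[0,1]$. It is constant for small positive $\varepsilon$, and so is constant throughout. Hence $\pi_G^{\rm I}=\pi_{G_0}^{\rm I}$ for all $G$, which is (a). □

3.3. *Arbitrary censoring times.* With proportional hazards, no distribution for the censoring times is needed. Consider independent lifetimes in $J$ finite groups, with hazard $u_gb_g(t)$ in group $g$ and $b_g$ known. The censoring times are arbitrary numbers in $(0,\infty]$.

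Each group is put in random order and read until its $k_g$th failure, giving a total $Z_g$ as in Lemma 1. For any two models for $(u_1,\ldots,u_J)$, simple or composite, for which these samples are proper, $B_{01}^{\rm N}$ is a function $\varphi(Z_1,\ldots,Z_J)$. Let $U$ be its average over the orderings, with $U=0$ if some group has fewer than $k_g$ failures.

Let $\kappa$ be the expectation of $\varphi$ for independent gamma variables with shapes $k_g$ and rates $u_g$. This is the density, relative to the noninformative prior, of the uncensored intrinsic prior. Let $D_g$ be the number of failures in group $g$, and let $d_g=E[D_g]$.

THEOREM 3. *If $0\le\varphi\le K$, then for all sample sizes and censoring times,*
$$E(U-\kappa)^2\le3K^2\sum_{g=1}^J\frac{k_g^2}{d_g}.\tag{5}$$
*If only $\kappa<\infty$ is assumed, then $E|U-\kappa|\to0$ as $\min_gd_g\to\infty$, uniformly in the censoring times.*

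PROOF. Take $K=1$. Append $k_g$ auxiliary uncensored lifetimes to the end of each ordering of group $g$, and let $\tilde U$ be the conditional expectation of $\varphi$ given the actual data. Lemma 1 gives $E\tilde U=\kappa$. Also, $\tilde U=U$ when $D_g\ge k_g$ for all $g$.

Replace one lifetime $T_i$ in group $g$ by an independent copy. The data are unchanged unless one of the two versions is a failure. This has probability at most $2p_i$, where $p_i=P(T_i\le c_i)$. Even then, the training sample changes only if $i$ precedes the $k_g$th of the other failures. If there are $D_{g,-i}$ other actual failures, the fraction of such orderings is at most $k_g/(D_{g,-i}+1)$.

The Efron–Stein inequality [in the form of Steele (1986)] bounds the variance of a function of independent variables by half the sum of the expected squared changes under such replacements. Hence
$$\operatorname{Var}\tilde U\le\sum_gk_g^2\sum_ip_iE(D_{g,-i}+1)^{-2}=\sum_gk_g^2E[D_g^{-1};D_g\ge1].$$
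Moreover,
$$E(D_g+1)^{-1}=\int_0^1E[x^{D_g}]\,dx\le\int_0^1e^{-d_g(1-x)}dx\le1/d_g.$$
Thus $\operatorname{Var}\tilde U\le2\sum k_g^2/d_g$ and $P(D_g<k_g)\le k_g/d_g$. Since $|U-\kappa|\le1$, (5) follows.

In general, apply (5) to $\min(\varphi,K)$. By Lemma 1, the remainder contributes to $E|U-\kappa|$ at most twice the gamma expectation of $(\varphi-K)^+$, which tends to zero as $K\to\infty$. □

EXAMPLE 2 (Two exponential populations). In Examples 11 and 12 of BP, $k_1=k_2=1$ and $\varphi=Z_1Z_2/(Z_1+Z_2)^2\le1/4$. The mean squared error is therefore at most $\frac3{16}(d_1^{-1}+d_2^{-1})$. The prior that they used as an approximation for the leukemia data is the exact intrinsic prior, whatever the censoring times.

**4. Heavy censoring.** To prove necessity, we censor almost everyone very early and follow a few individuals for a fixed time. The first step is to exclude hazard ratios that degenerate at the origin.

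4.1. *Families with unknown shape.* Write $\theta\prec\theta'$ if $h_t(\theta)/h_t(\theta')\to0$ as $t\downarrow0$. The next result does not use Assumption 1 and is not confined to the SMTS.

THEOREM 4. *Suppose that Assumption 2 holds and that $\{(\theta,\theta'):\theta\prec\theta'\}$ has positive $\pi\times\pi$ measure. For each $r>0$, take a stopping rule for data censored at $r$ that does not depend on $\theta_0$ and, under each $\theta$, almost surely gives a proper sample containing a failure. Define $\pi_r^{\rm I}$ from this rule by (2). Then there are sets $A,A'$ of finite positive measure such that*
$$0<\int_A\pi_r^{\rm I}(A'|\theta_0)\,\pi(d\theta_0)\longrightarrow0\quad\text{as }r\to0.\tag{6}$$
*In particular, no choice of rules makes the intrinsic priors independent of $r$.*

PROOF. Suppose that every section $\{\theta:\theta\prec\theta'\}$ were null or had null complement. The $\theta'$ of the second kind would form a set of positive measure. Almost every pair from that set would satisfy both $\theta\prec\theta'$ and $\theta'\prec\theta$, which is impossible.

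There is therefore a $\theta_*$ for which $u(\theta)=\lim_{t\downarrow0}h_t(\theta)/h_t(\theta_*)$ vanishes on a set $A$ and lies in $(0,\infty]$ on a set $A'$, both of finite positive measure. Put $\varepsilon=H_r(\theta_*)$, so that $H_r(\theta)/\varepsilon\to u(\theta)$. For $w>0$, let $F_r$ be the event that the first $\lfloor w/\varepsilon\rfloor$ observations are censored. It is determined by the training sample, and $P_\theta(F_r)\to e^{-wu(\theta)}$.

Let $m_A$ be the integral over $A$ of the density of the training sample. The quantity in (6) equals the integral of $m_Am_{A'}/m$ over training samples. It is positive because the likelihood is positive. It is at most
$$\int\min(m_A,m_{A'})\le\int_AP_\theta(F_r^c)\,\pi(d\theta)+\int_{A'}P_\theta(F_r)\,\pi(d\theta)\longrightarrow\int_{A'}e^{-wu}\,d\pi.$$
Let $w\to\infty$. □

EXAMPLE 3 (Weibull lifetimes). Let $S_t=\exp(-\xi t^a)$. The usual prior becomes $d\xi\,da/(\xi a^2)$, and Theorem 4 applies. An SMTS consists of $n$ observations censored at $r$ and failures at $rw_1,rw_2$. The posterior density of $a$ is proportional to
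$$(w_1w_2)^a(n+w_1^a+w_2^a)^{-2}.$$
Given $a$, the variable $\xi r^a(n+w_1^a+w_2^a)$ is gamma with shape 2 and rate 1.

Under $(\xi_0,a_0)$, as $r\to0$, $n\xi_0r^{a_0}$ tends to this same gamma law, and the $w_i^{a_0}$ become independent uniforms. Under the intrinsic prior, therefore, $a$ has limiting density $2a_0^2/(a+a_0)^3$, and
$$\log\xi=(a-a_0)\log(1/r)+O_P(1).$$
The prior is proper for each $r$, but mass $3/4$ escapes to $\xi=0$ and mass $1/4$ to $\xi=\infty$. BP rejected the Jeffreys-rule construction in the exponential problem because of a similar escape of mass.

4.2. *A limiting training sample.* Suppose now that Assumption 1 holds and that, for some $\theta_*$,
$$u(\theta)=\lim_{t\downarrow0}h_t(\theta)/h_t(\theta_*)\in(0,\infty)\quad\text{for all }\theta.$$
Fix $\theta_0$, $\lambda\ge0$ and $c\in(0,\infty)$. For small $r$, put
$$G_r=(1-\lambda\varepsilon)\delta_r+\lambda\varepsilon\delta_c,\qquad\varepsilon=H_r(\theta_*).$$

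The limiting sample comes from a marked Poisson process with three kinds of points:

- *early failures*, at rate $u_0=u(\theta_0)$;
- *late failures*, with mark $t\in(0,c]$, at rate $\lambda f_t(\theta_0)\,dt$;
- *censorings*, at rate $\lambda S_c(\theta_0)$.

Stop at the $k$th failure, at time $s$, having seen $j$ censorings and $i$ late failures with marks $t_1,\ldots,t_i$. Define
$$L=u^{k-i}e^{-su}S_c^{\,j}f_{t_1}\cdots f_{t_i}.\tag{7}$$
The time $s$ is gamma distributed and, given $s$, the count $j$ is Poisson. Multiplying their densities by that of the marks shows that the outcome has law
$$L(\theta_0)\binom ki\frac{\lambda^{i+j}s^{k+j-1}e^{-\lambda s}}{(k-1)!\,j!}\,ds\,dt_1\cdots dt_i.\tag{8}$$

LEMMA 2. *If $\pi^{\rm I}_{G_r}(\cdot|\theta_0)=\Pi$ for all small $r$, then $\int L\,d\pi<\infty$ almost surely under (8), and*
$$\Pi(A)=E\left[\int_AL\,d\pi\Big/\int L\,d\pi\right]\quad\text{for all measurable }A.$$

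PROOF. Call an observation an event unless it is censored at $r$. Under $\theta_0$, a failure in $(0,r]$ has probability $\varepsilon(u_0+o(1))$. A failure at $t\in(r,c]$ has density $\lambda\varepsilon f_t(\theta_0)$, and censoring at $c$ has probability $\lambda\varepsilon S_c(\theta_0)$.

The gaps between events are independent geometric variables, independent of the events themselves. Multiplied by $\varepsilon$, they converge in law to exponential variables of rate $u_0+\lambda$. If the exact times of failures in $(0,r]$ are disregarded, the law of an event converges in total variation to that of a mark above.

We may therefore couple the samples along a sequence $r\to0$ so that, almost surely, $(i,j,t_1,\ldots,t_i)$ eventually equals its limit and $n\varepsilon\to s$, where $n$ is the number censored at $r$. Let $\tau_l\le r$ be the early failure times. Up to a factor free of $\theta$, the likelihood is
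$$L_r=e^{-nH_r}S_c^{\,j}\prod_{l=1}^if_{t_l}\prod_{l=1}^{k-i}\frac{h_{\tau_l}S_{\tau_l}}{h_{\tau_l}(\theta_*)}.$$
This tends to $L$ at every $\theta$. By Fatou's lemma, $\liminf\int L_r\,d\pi\ge\int L\,d\pi>0$.

Suppose that $\pi(A)<\infty$ and that, for some $K\ge1$, $h_t\le Kh_t(\theta_*)$ on $A$ for all $t<1/K$. Then eventually $L_r\le K^k\prod f_{t_l}$ on $A$. This bound is integrable over $A$ for almost all marks, since the integral of $\prod f_{t_l}$ over $A$ and the marks is at most $\pi(A)$. Hence $\int_AL_r\,d\pi\to\int_AL\,d\pi<\infty$. Posterior probabilities are bounded by one, so the reverse Fatou lemma gives
$$\Pi(A)\le E\left[\frac{\int_AL\,d\pi}{\int L\,d\pi};\ \int L\,d\pi<\infty\right].$$

Every measurable set is an increasing union of sets of this kind, so the inequality holds for all $A$. The left side is a probability measure and the right side has mass at most one. They must be equal, which proves both claims. □

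4.3. *Necessity of proportional hazards.* For a measure $\nu$ on $(0,\infty)^2$ with coordinates $(x,\rho)$, put $V(s)=\int e^{-sx}d\nu$ and $R(s)=\int\rho e^{-sx}d\nu$. Define
$$\alpha(z)=\int_0^\infty\frac{ks^{k-1}e^{-sz}}{R(s)}ds,\quad\beta(z)=\int_0^\infty\frac{s^ke^{-sz}}{V(s)}ds,\quad\gamma(z)=\int_0^\infty\frac{s^ke^{-sz}|R'(s)|}{V(s)^2}ds.\tag{9}$$

PROOF OF THEOREM 2, (b) ⇒ (d). By Theorem 4, the limit in Assumption 2 is nonzero for almost all pairs. By symmetry it is also finite for almost all pairs. Fubini's theorem now supplies a $\theta_*$ for which, after removal of a null set, Section 4.2 applies.

Put $\rho_t=h_t/u$, and let $\nu_t$ be the image of the measure $u^kS_t\,d\pi$ under $\theta\mapsto(u,\rho_t)$. A subscript $t$ denotes the functions above for $\nu_t$. The functions $V_0$ and $\beta_0$ are defined using $S_0=1$. Let $x_0=\operatorname{ess\,inf}u$.

We first check finiteness. The outcomes $(i,j)=(0,0)$ and $(1,0)$ in Lemma 2, together with monotonicity in $s$, show that $V_0$ is finite on $(0,\infty)$ and that $R_t$ is finite there for almost all $t$. Also $V_t\le V_0$. For each $w>x_0$, both $V_t(s)$ and $R_t(s)$ are bounded below by a positive multiple of $e^{-sw}$. Thus $\alpha_t$ and $\beta_t$ are finite on $(x_0,\infty)$.

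By Tonelli's theorem, $V_c(s)=V_0(s)-\int_0^c|R_t'(s)|\,dt$. Consequently,
$$\beta_c(z)=\beta_0(z)+\int_0^c\gamma_t(z)\,dt,\tag{10}$$
and $\gamma_t$ is finite on $(x_0,\infty)$ for almost all $t$.

By (b), the expectation in Lemma 2 does not depend on $\lambda$. We take its right derivative at zero. The event $i+j\ge2$ requires at least two of the first $k+1$ points to be other than early failures, so it has probability $O(\lambda^2)$. Only the outcomes $(0,0)$, $(0,1)$ and $(1,0)$ contribute. For the first, dominated convergence applies because posterior probabilities are bounded and $s$ has finite mean. For the other two, divide by $\lambda$ and use monotone convergence.

The result is an identity between finite measures in $A$. Equate their densities using (8), and cancel $(u(\theta_0)u(\theta))^k/(k-1)!$. With $z=u(\theta_0)+u(\theta)$, we obtain
$$\beta_0(z)=S_c(\theta_0)S_c(\theta)\beta_c(z)+\int_0^c\rho_t(\theta_0)\rho_t(\theta)S_t(\theta_0)S_t(\theta)\alpha_t(z)\,dt.$$
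For almost every $(\theta_0,\theta)$, we have $z>x_0$ and this holds for all rational $c$. By continuity it then holds for all $c$. Differentiate in $c$, using (10), and apply Fubini's theorem. For almost every $t$, the equation
$$\rho\sigma\,\alpha(x+y)+\gamma(x+y)=(x\rho+y\sigma)\,\beta(x+y)\tag{11}$$
holds for $\nu\times\nu$-almost all $((x,\rho),(y,\sigma))$, with $\nu=\nu_t$.

Finally, for almost every $t$, Assumption 1 provides $t_1,\ldots,t_{k-1}$ such that
$$\int f_{t_1}\cdots f_{t_{k-1}}S_th_t\,d\pi<\infty,\qquad\int f_{t_1}\cdots f_{t_{k-1}}S_t\,d\pi=\infty.$$
Hence $h_t=u\rho_t$ has essential infimum zero. Lemma 3 in the Appendix now shows that $\rho_t$ is almost everywhere constant in $\theta$. Taking a countable dense set of such $t$ and using right-continuity gives (3) outside a single null set. □

REMARK. Suppose that Assumption 1 and (b) are required only for times below some $\tau>0$. The same proof, with $c<\tau$, gives (3) for $t<\tau$.

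**5. Conclusions.** Propriety of an intrinsic prior based on the SMTS is easy to achieve, but it does not ensure that the prior is stable under censoring. Under Assumptions 1 and 2 there are two cases:

- With proportional hazards, the uncensored intrinsic prior is exact. The error bound (5) involves the censoring only through the expected numbers of failures.
- With any other hazards, the intrinsic priors depend on the censoring distribution, even locally. When hazard ratios degenerate at the origin, changing the stopping rule cannot remove the dependence.

The necessity in Theorem 2 uses invariance at almost every null value. We have not determined whether invariance at one given $\theta_0$ suffices. Models with covariates other than group membership are also outside the scope of this paper.

## APPENDIX

LEMMA 3. *Let $\nu$ be a nonzero measure with support $\Gamma$ in $(0,\infty)^2$, and let $x_0=\inf_\Gamma x$. Suppose that $V$ and $R$ are finite on $(0,\infty)$, that the functions (9) are finite on $(x_0,\infty)$, and that (11) holds almost everywhere. If $\inf_\Gamma x\rho=0$, then $\rho$ is constant on $\Gamma$.*

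PROOF. The functions $a=\alpha/\beta$ and $g=\gamma/\beta$ are positive and analytic on $(x_0,\infty)$. By continuity,
$$\rho\sigma\,a(x+y)+g(x+y)=x\rho+y\sigma\quad\text{for all }(x,\rho),(y,\sigma)\in\Gamma.\tag{12}$$
Choose $(x_n,\rho_n)\in\Gamma$ with $x_n\rho_n\to0$ and $x_n\to x_*\in[0,\infty]$.

*Step 1: $x_*=0$.* If $0<x_*<\infty$, then (12) gives $g(2x_n)\le2x_n\rho_n\to0$, contradicting $g(2x_*)>0$.

Suppose that $x_*=\infty$. Each function $F$ in (9) is the Laplace transform of a strictly positive function. Its normalized integrand concentrates at zero as the argument grows, so $F(x_n+y)/F(x_n)\to1$ for fixed $y$. The same ratio limit holds for $a$ and $g$.

By (12), $\rho_na(x_n)$ and $g(x_n)$ are then bounded. Along a subsequence they have limits $K_1,K_2\ge0$ satisfying $K_1\sigma+K_2=y\sigma$ on $\Gamma$. Since $\inf_\Gamma y\sigma=0$, we have $K_2=0$. Then $y=K_1$ on $\Gamma$, contradicting $x_n\to\infty$. Thus $x_*=x_0=0$.

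*Step 2: analytic continuation.* Fix one $(y,\sigma)\in\Gamma$ and solve (12) for $\rho$. The resulting function
$$\psi(x)=\frac{g(x+y)-y\sigma}{x-\sigma a(x+y)}$$
is analytic on some interval $(-\delta,\delta)$, since its denominator at zero is negative. Every $(x,\rho)\in\Gamma$ with $x<\delta$ has $\rho=\psi(x)$.

The $x_n$ accumulate at zero. Hence the identity theorem gives, for every $(y,\sigma)\in\Gamma$,
$$\psi(x)\sigma\,a(x+y)+g(x+y)=x\psi(x)+y\sigma,\qquad0<x<\delta.\tag{13}$$
Now fix $x$, take $(y,\sigma)=(x_n,\psi(x_n))$, and apply the identity theorem in $y\in(-x,\delta)$. It follows that (13) also holds with $\sigma=\psi(y)$ for all $y\in[0,\delta)$. Subtracting its instances at the arguments $(x,x)$ and $(2x,0)$ gives
$$[\psi(2x)\psi(0)-\psi(x)^2]\,\frac{a(2x)}{2x}=\psi(2x)-\psi(x),\qquad0<x<\delta/2.\tag{14}$$

Since $\psi(x_n)>0$, we have $\psi(0)\ge0$. If $\psi(0)=0$, then $\psi(x)\sim\eta x^p$ for some $\eta>0$ and $p\ge1$. The two sides of (14) would then have opposite signs for small $x$. Hence $\rho_*=\psi(0)>0$.

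*Step 3: a bound on $a$.* As $s\to\infty$, the probability measure $e^{-sx}d\nu/V(s)$ concentrates near $x=0$, where $\rho$ is near $\rho_*$. Given $0<\rho'<\rho_*$, there is therefore an $s_1$ with $R(s)\ge\rho'V(s)$ for $s\ge s_1$.

The functions $ks^{k-1}e^{-sz}$ and $zs^ke^{-sz}$ have the same integral. After normalization, the second is the stochastically larger density. Since $1/V$ and $1/R$ are increasing,
$$\alpha(z)\le\frac{s_1^k}{R(s_1)}+\frac1{\rho'}\int_0^\infty\frac{ks^{k-1}e^{-sz}}{V(s)}ds\le\frac{s_1^k}{R(s_1)}+\frac{z\beta(z)}{\rho'}.$$
Also, $z\beta(z)\ge V(1)^{-1}z\int_1^\infty s^ke^{-sz}ds\to\infty$ as $z\to0$. It follows that
$$\limsup_{z\downarrow0}\rho_*a(z)/z\le1.\tag{15}$$

*Step 4: constancy.* If $\psi$ is not constant, write $\psi(x)=\rho_*+\eta x^p+O(x^{p+1})$ with $\eta\ne0$ and $p\ge1$. Dividing (14) by $\eta x^p$ gives
$$(2^p-2+o(1))\,\frac{\rho_*a(2x)}{2x}=2^p-1+o(1),$$
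which contradicts (15). Thus $\psi\equiv\rho_*$.

The instance of (13) at $(x,x)$ now gives $g(z)=\rho_*z-\rho_*^2a(z)$ for small $z$, and hence for all $z>0$. Substituting this in (13) yields
$$(\sigma-\rho_*)(\rho_*a(x+y)-y)=0,\qquad(y,\sigma)\in\Gamma,\quad0<x<\delta.$$
If some $\sigma$ differed from $\rho_*$, then $a$ would be a positive constant by analyticity. This again contradicts (15). □

PROOF OF COROLLARY 1. If no wholly censored sample is proper, Assumption 1 holds with $k=1$ and Theorem 2 applies. It remains to show that (a) excludes such samples. Otherwise, the set $\mathcal C$ of $c>0$ for which some positive integer power of $S_c$ is integrable is a nonempty interval, unbounded above.

For $c\in\mathcal C$, let $j$ be the least such power, and take $G=(1-\varepsilon)\delta_\infty+\varepsilon\delta_c$. The SMTS has length at most $j$, so $\int_A\pi_G^{\rm I}(A|\theta_0)\pi(d\theta_0)$ is a polynomial in $\varepsilon$ whenever $\pi(A)<\infty$. Put $v_A(t)=\int_AS_c^{j-1}f_t\,d\pi$. The coefficient of $\varepsilon^j$ is
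$$\frac{(\int_c^\infty v_A\,dt)^2}{\int_c^\infty v_\Theta\,dt}-\int_c^\infty\frac{v_A^2}{v_\Theta}\,dt,$$
and it vanishes by (a). Equality in the Cauchy–Schwarz inequality makes $v_A/v_\Theta$ almost everywhere constant, for each such $A$. Hence the finite measure $S_c^{j-1}f_t\,d\pi\,dt$ on $\Theta\times(c,\infty)$ is a product measure. In other words, $f_t$ is proportional to $S_c$ as a function of $\theta$, for almost every $t>c$.

It follows that the functions $S_c$, $c\in\mathcal C$, are integrable and mutually proportional. Letting $c\downarrow\tau=\inf\mathcal C$ shows that $S_\tau$ is proportional to them, and so is integrable. Since $\pi$ is improper, $\tau>0$.

Below $\tau$, Assumption 1 holds with $k=1$, so the Remark in Section 4.3 gives (3) there. For $0<c<\tau$ we then have $S_c^{\,j}\le S_\tau$ almost everywhere when $j$ is large. This puts $c$ in $\mathcal C$, a contradiction. □

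## REFERENCES

BARLOW, R. E. and PROSCHAN, F. (1969). A note on tests for monotone failure rate based on incomplete data. *Ann. Math. Statist.* **40** 595–600.

BERGER, J. O. and PERICCHI, L. R. (1996). The intrinsic Bayes factor for model selection and prediction. *J. Amer. Statist. Assoc.* **91** 109–122.

BERGER, J. O. and PERICCHI, L. R. (2004). Training samples in objective Bayesian model selection. *Ann. Statist.* **32** 841–869.

BERK, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* **37** 51–58.

BETANCOURT, F., CLARE, R. and PERICCHI, L. R. (2026). Bounds on intrinsic Bayes factors and least favorable intrinsic priors for general statistical hypothesis testing. arXiv:2607.10035.

CABRAS, S., CASTELLANOS, M. E. and PERRA, S. (2014). Comparison of objective Bayes factors for variable selection in parametric regression models for survival analysis. *Stat. Med.* **33** 4637–4654.

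CABRAS, S., CASTELLANOS, M. E. and PERRA, S. (2015). A new minimal training sample scheme for intrinsic Bayes factors in censored data. *Comput. Statist. Data Anal.* **81** 52–63.

CASTELLANOS, M. E., GARCÍA-DONATO, G. and CABRAS, S. (2021). A model selection approach for variable selection with censored data. *Bayesian Anal.* **16** 271–300.

EFRON, B. and JOHNSTONE, I. M. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.* **18** 38–62.

HOFMANN, G., BALAKRISHNAN, N. and AHMADI, J. (2005). Characterization of hazard function factorization by Fisher information in minima and upper record values. *Statist. Probab. Lett.* **72** 51–57.

PÉREZ, J. M. and BERGER, J. O. (2002). Expected-posterior prior distributions for model selection. *Biometrika* **89** 491–511.

STEELE, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* **14** 753–758.
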